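\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\rY}{\rho_{\mathbf{Y}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{Coercivity Along the Trajectories of Second-Order Particle Dynamics:\\ Optimal Dependence on the Number of Agents and the Sharp Constant}
\author{Claude}
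\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the well-posedness of learning the energy and alignment kernels of a deterministic second-order system of $N$ agents. Feng, Kulick and Tang proved a coercivity inequality with constant $(N-1)/N^2$ when all positions and velocities are independent, and conjectured that coercivity holds in general. The dynamics destroys this independence. We prove that coercivity of the optimal order $1/N$ nevertheless holds for large $N$ at every time of any bounded interval, for candidate kernels whose range is smaller than the diameter of the mean-field swarm. The interaction need not be small, and the initial density may be discontinuous and may couple position and velocity. When a mean-field operator is injective, as it is for uniform initial positions in a large cube observed from time zero, $N$ times the best constant converges to $1-\gamma_*$. Here $\gamma_*$ is an explicit correlation between relative position and relative velocity. Without injectivity, this constant is approached on subspaces of finite codimension. For densities of finite Fisher information, the lower bound extends to kernels of unrestricted range. Finally, we show that the conjecture can fail when stability is required up to the diameter of the swarm.
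\end{abstract}

\section{Introduction}

Flocks, schools and swarms are often modeled by differential equations in which simple pairwise rules generate the motion of the group. A widely used model for $N$ agents of unit mass in $\R^d$ is
\begin{equation}\label{eq:model}
\dot x_i=v_i,\qquad
\dot v_i=F(x_i,v_i)+\frac1N\sum_{j=1}^N\Big[\phi^E(|x_j-x_i|)(x_j-x_i)+\phi^A(|x_j-x_i|)(v_j-v_i)\Big].
\end{equation}
Here $F$ is a non-collective force, $\phi^E$ is the energy kernel and $\phi^A$ is the alignment kernel. Special cases include Cucker--Smale flocking \cite{CS} and self-propelled particles \cite{DCBC}. We write $z_i=(x_i,v_i)$. For a pair of candidate kernels $\varphi=(\varphi^E,\varphi^A)$, the pair force and the total interaction force are
\[
g_\varphi(x,v)=\varphi^E(|x|)x+\varphi^A(|x|)v,\qquad
[\ff_\varphi]_i=\frac1N\sum_{j\ne i} g_\varphi(z_j-z_i).
\]
Learning the kernels from observed accelerations amounts to inverting the linear map $\varphi\mapsto\ff_\varphi$.

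\subsection{The coercivity problem}

Suppose that the initial states of the agents are i.i.d.\ and that trajectories are observed at times $0\le t_1<\dots<t_L\le T$. Let $\rho_t$ be the law of $(z_1(t),\dots,z_N(t))$ and let $\rY=\frac1L\sum_l\rho_{t_l}$. As in \cite{FKT}, forces are measured by $\|\ff\|_{L^2(\rho)}^2=\frac1N\sum_i\int|[\ff]_i|^2d\rho$. Kernels are measured by
\[
\|\varphi\|_{\tilde\rho}^2:=\|\varphi^E\|^2_{L^2(\tilde\rho_r^E)}+\|\varphi^A\|^2_{L^2(\tilde\rho_r^A)}
=\int\Big[\varphi^E(r)^2r^2+\varphi^A(r)^2|v_2-v_1|^2\Big]d\rY,\qquad r=|x_2-x_1|.
\]
We also use a reference norm that does not depend on $N$ or on the observation times:
\[
\|\varphi\|_R^2=\int_0^R\big(r^2\varphi^E(r)^2+\varphi^A(r)^2\big)r^{d-1}dr .
\]
Let $\cL_R$ be the Hilbert space of pairs that vanish on $(R,\infty)$ and have $\|\varphi\|_R<\infty$. It contains every product of reproducing kernel Hilbert spaces (RKHSs) of Mercer kernels on $[0,R]$. The \emph{coercivity constant} $c_N$ is the largest number such that
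\begin{equation}\label{eq:coer}
\|\ff_\varphi\|^2_{L^2(\rY)}\ge c_N\|\varphi\|^2_{\tilde\rho}\qquad\text{for all }\varphi\in\cL_R .
\end{equation}
If $c_N>0$, each of the two kernels depends stably on the forces.

Feng, Kulick and Tang \cite[Section 3.2]{FKT} proved $c_N\ge (N-1)/N^2$ when, under $\rY$, the positions are i.i.d., the velocities are i.i.d., and the two families are independent and compactly supported. They conjectured that coercivity holds in general. Their hypothesis describes a snapshot at time zero. At later times the agents are dependent, and each velocity is correlated with the corresponding position. This raises three questions. Does coercivity survive the dynamics? Does it keep the order $1/N$? What is the constant?

\subsection{Coercivity along the flow}

Let $D_t$ be the spatial diameter of the mean-field swarm at time $t$. For $C^{1,1}$ forces and a broad class of compactly supported initial densities, we prove the following.
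\begin{itemize}
\item If $R<D_t$, the single snapshot at time $t$ is coercive with constant $c/N$ for large $N$. The bound is locally uniform in $t$, and neither $t$ nor the interaction has to be small (Theorem \ref{thm:main}).
\item If $R<\max_lD_{t_l}$, then $0<\liminf Nc_N\le\limsup Nc_N\le1-\gamma_*$ for an explicit $\gamma_*\in[0,1)$. Under an injectivity condition, $Nc_N\to1-\gamma_*$ (Theorem \ref{thm:sharp}). We verify the condition for uniform initial positions in a cube of side at least $2R$, with $t_1=0$.
\item If the initial density has finite Fisher information, the force controls $\|\varphi\|_R$ at the same order, whatever $\varphi$ does beyond $R$ (Theorem \ref{thm:fisher}).
\item The threshold for $R$ cannot be improved in general. For a Cucker--Smale system with uniform initial data, $c_N=0$ for all $N$ as soon as $R\ge\max_lD_{t_l}$ (Proposition \ref{prop:counter}).
\end{itemize}

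\subsection{Relevant works}

Coercivity conditions for interaction kernels were introduced in \cite{BFHM,LZTM}. They were verified for one observation time and special initial laws in \cite{LZTM,LMT}, and for a combined norm of the two second-order kernels in \cite[Appendix C]{MTZM}. The theorem of \cite{FKT} separates the two kernels. For a single kernel, Wang, Seroussi and Lu \cite[Lemma 2.8]{WSL} obtain the constant $(N-1)/N^2$ for exchangeable laws with a conditional independence property. The convergence theory for Gaussian process estimators in \cite{FKRT,FKT2} uses coercivity as a hypothesis.

At positive times, \cite{LLMTZ,LiLu} treat first-order stochastic systems that are linear, or that have special potentials and are at or near equilibrium. They prove strict positivity of the cross term in \eqref{eq:expand} below on finite-dimensional spaces, using positive definite integral kernels. Our argument does not need a sign for this term. In the mean-field limit the inverse problem is ill-posed \cite{LangLu}, so that limit alone cannot give \eqref{eq:coer}.

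Fluctuations of deterministic mean-field systems go back to Braun and Hepp \cite{BH}; see \cite{DJ} for recent work on singular forces. Duerinckx \cite{Due} proved correlation bounds of optimal order against smooth test functions. Our sensitivity estimates (Lemma \ref{lem:sens}) are of the kind used in \cite{BH,Due}, and Lemma \ref{lem:lln} is the usual coupling argument \cite{Szn}. What \eqref{eq:coer} requires in addition is a lower bound, uniform over test functions that are only square integrable. We obtain it with four classical tools: the Cram\'er--Rao method, the finite-dimensional energy identity for the Skorokhod integral \cite{Nua}, Hoeffding projections \cite{Hoe}, and an inequality of Ne\v{c}as.

\subsection{Notation and preliminaries}

\paragraph{Notation.} We put $n=2d$. The initial states are $\by=(y_1,\dots,y_N)$. At a given time, $\bz=(z_1,\dots,z_N)$ and the relative states
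\[
w_j=z_j-z_1,\qquad j\ge2,
\]
are regarded as functions of $\by$. The symbols $\partial_j$ and $\dv_j$ denote the Jacobian matrix and the divergence in $y_j$. We write $\|\cdot\|_p$ for Lebesgue norms on $\R^n$. Constants $C$ may depend on the model, on $T$, on the initial density and on fixed auxiliary functions. They never depend on $N$ or on $t\in[0,T]$.

\paragraph{Ne\v{c}as' inequality.} Let $O\subset\R^n$ be a ball, and let $u_O$ be the mean over $O$ of $u\in L^2(O)$. Then
\begin{equation}\label{eq:necas}
\|u-u_O\|_{L^2(O)}\le C_O\sup\Big\{\int_O u\,\dv\xi:\ \xi\in H^1_0(O;\R^n),\ \|\xi\|_{H^1}\le1\Big\};
\end{equation}
see \cite[Chapter I, Section 2]{GR}.

\section{Methodology}

\subsection{Assumptions and the mean-field flow}

The following two assumptions are in force throughout.

\begin{assumption}\label{as:force}
The kernels $\phi^E,\phi^A$ are bounded. The maps $F$ and $g_\phi$ are $C^1$ with locally Lipschitz derivatives, and $v\cdot F(x,v)\le C(1+|x|^2+|v|^2)$.
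\end{assumption}

\begin{assumption}\label{as:init}
The $y_i$ are i.i.d.\ with a bounded, lower semicontinuous density $\mu$ on $\R^n$. The open set $\Omega=\{\mu>0\}$ is bounded and connected.
\end{assumption}

For example, $\mu$ may be uniform on any bounded connected open set. The condition on $g_\phi$ holds if both kernels have locally Lipschitz derivatives on $[0,\infty)$ and $(\phi^A)'(0)=0$.

Since $\frac{d}{dt}|z_i|^2\le C(1+\max_j|z_j|^2)$, all solutions starting in $\Omega^N$ satisfy $|z_i|\le R_0$ on $[0,T]$, with $R_0$ independent of $N$. Choose $\theta\in C_c^\infty(\R^n;[0,1])$ equal to one on this ball, and set
\[
b(z,z')=\theta(z)\theta(z')\big(v,\,F(z)+g_\phi(z'-z)\big),\qquad z=(x,v).
\]
We replace \eqref{eq:model} by the first equation below, and define the mean-field flow by the second:
\begin{equation}\label{eq:flow}
\dot z_i=\frac1N\sum_{m=1}^Nb(z_i,z_m),\qquad
\partial_t\Phi_t(y)=\int b(\Phi_t(y),\Phi_t(y'))\mu(y')\,dy',\quad\Phi_0=\mathrm{id}.
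\end{equation}
The same differential inequality applies to both equations, so the cutoff does not affect solutions starting in $\Omega$. Now $b$ and $Db$ are bounded and Lipschitz. In particular $\Phi_t$ is a diffeomorphism of $\R^n$, and $D\Phi_t$, $D\Phi_t^{-1}$ are bounded and Lipschitz. Almost surely, all $w_j$ lie in $\cB=\{|w|\le2R_0\}$.

Table \ref{tab} lists the objects attached to $\Phi_t$. The function $p_t$ is continuous and is positive exactly on $U_t$. The set $U_t$ is open, connected and symmetric, and $\{|x|:(x,v)\in U_t\}=[0,D_t)$. The diameter $D_t$ is continuous in $t$.

\begin{table}[ht]
\centering
\caption{Notation for the mean-field flow}\label{tab}
\medskip
\begin{tabular}{c|l}
\hline
Symbol & Definition\\ \hline\hline
$\mu_t$, $\Omega_t$ & density of the image of $\mu$ under $\Phi_t$, and $\Omega_t=\Phi_t(\Omega)$\\ \hline
$U_t$ & set of relative states, $\Omega_t-\Omega_t$\\ \hline
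$D_t$ & spatial diameter, $\sup\{|x|:(x,v)\in U_t\}$\\ \hline
$p_t$ & pair density, $p_t(w)=\int\mu_t(z)\mu_t(z+w)\,dz$\\ \hline
$\bar A_t$ & mean-field operator, $\bar A_tu(z)=\int u(z'-z)\mu_t(z')\,dz'$\\ \hline
\end{tabular}
\end{table}

\subsection{Reduction to a scalar quadratic form}

For $u\in L^2(\R^n)$ let
\begin{equation}\label{eq:expand}
S_u=\sum_{j=2}^Nu(w_j),\qquad
Q_{N,t}(u)=\frac{\E S_u^2}{N-1}=\E\,u(w_2)^2+(N-2)\,\E[u(w_2)u(w_3)].
\end{equation}
For vector-valued $u$ we sum over the components. We identify $g_\varphi$ with $g_\varphi\mathbf 1_{\cB}$, so that $\|g_\varphi\|_2\le C\|\varphi\|_R$ on $\cL_R$. By exchangeability,
\begin{equation}\label{eq:reduce}
\|\ff_\varphi\|^2_{L^2(\rho_t)}=\frac{N-1}{N^2}\,Q_{N,t}(g_\varphi).
\end{equation}
For independent agents the last expectation in \eqref{eq:expand} is nonnegative, and this is the mechanism behind the constant in \cite{FKT,WSL}. The dynamics creates correlations of order $1/N$. After multiplication by $N-2$ they are as large as the first term, and they have no evident sign.

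\subsection{High and low frequencies}

Two propositions replace the sign condition. In both, $N_k\to\infty$, $t_k\to t$ in $[0,T]$, $u_k\in L^2(\cB)$, and $Q_k=Q_{N_k,t_k}(u_k)$. The first says that correlations cannot cancel the oscillating part of $u_k$.

\begin{proposition}\label{prop:high}
If $u_k\rightharpoonup u$ weakly in $L^2(\cB)$ and $Q_k$ is bounded, then $\bar A_tu=0$ on $\Omega_t$, and
\[
\int|u_k-u|^2p_t\le Q_k+o(1).
\]
\end{proposition}

The second says that they cannot cancel a fixed profile either, even one in the null space of $\bar A_t$.

\begin{proposition}\label{prop:low}
If $u_k\to u$ strongly in $L^2(\cB)$ and $Q_k\to0$, then $u$ is a.e.\ constant on $U_t$. In particular, if $u$ is odd, then $u=0$ a.e.\ on $U_t$.
\end{proposition}

The proofs are in Appendices \ref{app:high} and \ref{app:low}. Both use the fact that $u$ is evaluated at differences $z_j-z_1$. A derivative falling on $u$ can therefore be moved onto agents that carry smooth weights of our choice, and $\mu$ is never differentiated. Proposition \ref{prop:low} also uses the backward solvability of the linearized mean-field flow. This is why no smallness is needed.

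\section{Theoretical analysis}

The results of this section are proved in Appendices \ref{app:thm} and \ref{app:fisher}.

\subsection{Well-posedness at every time}

\begin{theorem}\label{thm:main}
For all $R,\delta>0$ there are $c>0$ and $N_0$ with the following property. If $N\ge N_0$, $t\in[0,T]$ and $D_t\ge R+\delta$, then
\begin{equation}\label{eq:main}
\|\ff_\varphi\|^2_{L^2(\rho_t)}\ge\frac cN\|\varphi\|_R^2\qquad\text{for all }\varphi\in\cL_R .
\end{equation}
Moreover, there is $c'>0$, independent of $L$ and of the observation times, such that
\begin{equation}\label{eq:main2}
c_N\ge\frac{c'}N\cdot\frac{\#\{l:D_{t_l}\ge R+\delta\}}L\qquad\text{for all }N\ge N_0 .
\end{equation}
\end{theorem}

When $t_1=0$ and $\mu$ is a product density, one could discard all later snapshots and apply \cite{FKT}. That loses a factor $L$ and says nothing about distances beyond $D_0$. Theorem \ref{thm:main} has neither limitation and does not require an observation at time zero. The finitely many $N<N_0$ are discussed in Remark \ref{rem:smallN}.

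\subsection{The sharp constant}

Fix the observation times and $R<\max_lD_{t_l}$. Put $\bar p=\frac1L\sum_lp_{t_l}$, and for $r\in[0,R]$ define
\[
(m_0,m_1,m_2)(r)=\int_{\mathbb S^{d-1}}\int_{\R^d}\big(1,\ \omega\cdot v,\ |v|^2\big)\,\bar p(r\omega,v)\,dv\,d\omega ,
\]
\[
\gamma(r)=\frac{m_1(r)}{\sqrt{m_0(r)m_2(r)}},\qquad\gamma_*=\max_{0\le r\le R}|\gamma(r)|.
\]
For two mean-field agents at distance $r$, the number $\gamma(r)$ is their mean rate of separation divided by their root mean square relative speed.

\begin{theorem}\label{thm:sharp}
Let $R<\max_lD_{t_l}$. Then $\gamma$ is well defined and continuous, $\gamma_*<1$, and the following hold.
\begin{enumerate}
\item[(i)] $0<\liminf_{N\to\infty}Nc_N\le\limsup_{N\to\infty}Nc_N\le1-\gamma_*$.
\item[(ii)] For every $\eps>0$ there is a closed subspace of $\cL_R$, of finite codimension and independent of $N$, on which
\[
\|\ff_\varphi\|^2_{L^2(\rY)}\ge\frac{1-\gamma_*-\eps}{N}\|\varphi\|_{\tilde\rho}^2\qquad\text{for all large }N.
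\]
\item[(iii)] Suppose that $\varphi=0$ is the only element of $\cL_R$ with $\bar A_{t_l}g_\varphi=0$ on $\Omega_{t_l}$ for every $l$. Then
\[
\lim_{N\to\infty}Nc_N=1-\gamma_* .
\]
\end{enumerate}
\end{theorem}

For a single snapshot at time zero with independent positions and velocities, $\gamma_*=0$, in agreement with \cite{FKT}. In case (iii), the dependence between agents costs nothing to leading order. The whole loss comes from the correlation of position and velocity within a pair. Both sides of \eqref{eq:coer} are continuous on $\cL_R$, so $c_N$ is also the best constant on any dense subspace, such as a product of Mat\'ern RKHSs.

\subsection{Kernels of unrestricted range}

If the candidate kernels do not vanish beyond $R$, long-range forces could conceivably cancel short-range ones. One weak derivative of $\sqrt\mu$ rules this out.

\begin{theorem}\label{thm:fisher}
Suppose in addition that $\sqrt\mu\in H^1(\R^n)$. Then $c$ and $N_0$ in Theorem \ref{thm:main} can be chosen so that the inequality in \eqref{eq:main} holds for every pair $\varphi$ on $[0,\infty)$ such that $\|\varphi\|_{R'}<\infty$ for all $R'$.
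\end{theorem}

Without this hypothesis, we still have stability on bounded sets of an RKHS, at the scale $1/N$ and up to the edge of the swarm.

\begin{corollary}\label{cor:rkhs}
Let $R>0$ be arbitrary, and let $(\varphi_k)$ be bounded in a product of two RKHSs of Mercer kernels on $[0,R]$. If $N_k\to\infty$ and $N_k\|\ff_{\varphi_k}\|^2_{L^2(\rho_t)}\to0$ for the systems with $N_k$ agents, then $\varphi_k\to0$ uniformly on $[0,\min(R,D_t)]$.
\end{corollary}

\section{Examples}

\subsection{Uniform initial positions in a cube}

\begin{proposition}\label{prop:cube}
Let $\mu(x,v)=a^{-d}\mathbf 1_{(0,a)^d}(x)\nu(v)$, $t_1=0$ and $R\le a/2$. Then $Nc_N\to1-\gamma_*$, for all forces satisfying Assumption \ref{as:force} and all later observation times.
\end{proposition}

\begin{proof}
We have $R<D_0$, and we check the hypothesis of Theorem \ref{thm:sharp}(iii). With $\bar v=\int v\nu(v)\,dv$,
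\[
\bar A_0g_\varphi(x,v)=a^{-d}\int_{(0,a)^d-x}\big[\varphi^E(|x'|)x'+\varphi^A(|x'|)(\bar v-v)\big]dx'\qquad\text{on }\Omega .
\]
Suppose that this vanishes. It is affine in $v$, and $v$ ranges over an open set. Hence $\int_{(0,a)^d-x}h=0$ for all $x\in(0,a)^d$, both for $h(x')=\varphi^A(|x'|)$ and for $h(x')=\varphi^E(|x'|)x'$. If $x\in(0,a/2)^d$, then $a-x^\alpha>R$ for each coordinate $\alpha$, so the domain of integration may be replaced by $\prod_\alpha(-x^\alpha,\infty)$. Differentiating once in each coordinate gives $h(-x)=0$ for a.e.\ $x\in(0,a/2)^d$. Thus $\varphi=0$.
\end{proof}

The Cucker--Smale and anticipation systems simulated in \cite[Section 4]{FKT} satisfy both of our assumptions. Up to a translation, Proposition \ref{prop:cube} applies to them with $a=4$ and $a=5$.

The mean-field operator is not always injective. Take $d=1$, $a/2<R<a$ and $\varphi^E=0$. Let $\varphi^A$ be supported in $[a-R,R]$, symmetric about $a/2$, and of integral zero. Then $\int_0^x\varphi^A+\int_0^{a-x}\varphi^A=0$ on $(0,a)$, so $\bar A_0g_\varphi=0$ on $\Omega$. Theorem \ref{thm:main} allows such infinite-dimensional null spaces.

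\subsection{Failure of coercivity at the edge of the swarm}

\begin{proposition}\label{prop:counter}
Let $F=0$, $\phi^E=0$, $\phi^A=1$, let $\mu$ be uniform on $(-1,1)^{2d}$, and let $t_L=T>0$. If $R\ge\max_lD_{t_l}$, then $c_N=0$ for every $N\ge2$, even if \eqref{eq:coer} is restricted to smooth kernels.
\end{proposition}

\begin{proof}
Let $(X,V)=y_2-y_1$ and $s_t=1-e^{-t}$. For every $N$, and also in the mean-field limit, the relative state at time $t$ is $(X+s_tV,e^{-t}V)$. Hence $D_t=2\sqrt d\,(1+s_t)$, which is strictly increasing. Write $s=s_T$ and $D=D_T$. Take $\eps\in(0,D)$ so small that $D-\eps>D_{t_l}$ for $l<L$. Choose a nonzero $\psi\in C_c^\infty((D-\eps,D))$ and set
\[
\varphi^E=\psi,\qquad\varphi^A=-(1+s)e^T\psi .
\]
Only the time $T$ contributes to \eqref{eq:coer}. At that time $g_\varphi(w_2)=\psi(r)(X-V)$ with $r=|X+sV|$. Since $|X|,|V|\le2\sqrt d$, on the event $\psi(r)\ne0$ we have
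\[
s|X-V|^2=(1+s)\big(|X|^2+s|V|^2\big)-r^2\le D^2-(D-\eps)^2\le2D\eps .
\]
Jensen's inequality gives $\|\ff_\varphi\|^2_{L^2(\rY)}\le\frac{2D\eps}{sL}\E\psi(r)^2$. On the other hand, $\|\varphi\|^2_{\tilde\rho}\ge\frac{(D-\eps)^2}{L}\E\psi(r)^2>0$. Let $\eps\to0$.
\end{proof}

Here the initial law satisfies the hypotheses of the theorem in \cite{FKT}, and for $R=D_T$ both measures $\tilde\rho_r^E,\tilde\rho_r^A$ have support $[0,R]$. So the conjecture is false without a restriction on $R$. In this example, coercivity holds for large $N$ if and only if $R<D_T$.

\section{Final remarks and future work}

We have shown that coercivity of order $1/N$ is propagated by deterministic second-order dynamics, and we have identified the limiting constant when the mean-field operator is injective. Several questions remain open. The constants $c$ and $N_0$ come from compactness, so we have no explicit bound on their dependence on $T$ and $\delta$. We do not know whether Theorem \ref{thm:fisher} holds for discontinuous densities, or what the limit of $Nc_N$ is in general without injectivity. Finally, the time-zero theorem of \cite{FKT} allows singular laws, whereas we need a density in phase space. Swarms that start from rest are therefore not covered.

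\appendix

\section{Estimates for the particle flow}

Put $\kappa_{ij}=\delta_{ij}+1/N$. In this appendix and in Appendix \ref{app:fisher}, a bar denotes the average over the agent index. A bound on $\partial_k\partial_jz_i$ means a Lipschitz bound for $\partial_jz_i$ in the variable $y_k$.

We use the following form of Gr\"onwall's lemma. Let $e_i(t)\ge0$ and let $s_i\ge0$ be constants. Then
\begin{equation}\label{eq:gron}
e_i(t)\le e_i(0)+\int_0^t\big[C(e_i+\bar e)+s_i\big]\ \text{ for all }i,t
\quad\Longrightarrow\quad
e_i(t)\le C'\big(e_i(0)+s_i+\bar e(0)+\bar s\big)
\end{equation}
on $[0,T]$. To see this, bound $\bar e$ first and then $e_i$. Any derivative $(J_i)$ of the solution with respect to the initial data solves
\begin{equation}\label{eq:var}
\dot J_i=\frac1N\sum_m\big[D_1b(z_i,z_m)J_i+D_2b(z_i,z_m)J_m\big].
\end{equation}

\begin{lemma}\label{lem:sens}
On all of $\R^{nN}$,
\begin{equation}\label{eq:sens}
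|\partial_jz_i|\le C\kappa_{ij},\qquad|\partial_k\partial_jz_i|\le C\big(\kappa_{ij}\kappa_{ik}+\kappa_{jk}/N\big).
\end{equation}
The inverse map $\bz\mapsto\by$ satisfies the same bounds. For $i,j\ge2$ and all $k$,
\begin{equation}\label{eq:sensw}
|\partial_jw_i|\le C\kappa_{ij},\qquad|\partial_k\partial_jw_i|\le C\min(\kappa_{ij},\kappa_{ik}).
\end{equation}
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:var} and \eqref{eq:gron} with $e_i=|\partial_jz_i|$ and $s_i=0$. Next, change $y_k$ by a vector of length $\eps$, so that $z_m$ changes by at most $C\eps\kappa_{mk}$. The norm $e_i$ of the change in $\partial_jz_i$ satisfies \eqref{eq:gron} with $e_i(0)=0$ and
\[
s_i=\frac{C\eps}N\sum_m(\kappa_{ik}+\kappa_{mk})(\kappa_{ij}+\kappa_{mj}).
\]
Since $\sum_m\kappa_{mj}=2$ and $\sum_m\kappa_{mj}\kappa_{mk}\le3\kappa_{jk}$, we get $s_i+\bar s\le C\eps(\kappa_{ij}\kappa_{ik}+\kappa_{jk}/N)$. This proves \eqref{eq:sens}. The inverse map is the flow with $-b$ in place of $b$. Finally, \eqref{eq:sensw} follows from $\kappa_{ij}\kappa_{ik}+\kappa_{jk}/N\le4\min(\kappa_{ij},\kappa_{ik})$ and $\kappa_{1j}=1/N$.
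\end{proof}

\begin{lemma}\label{lem:change}
There is $N_1\ge3$ such that the following holds for $N\ge N_1$ and distinct $i,j\ge2$. With the other initial states fixed, the maps
\[
y_1\mapsto w_j,\qquad y_j\mapsto w_j,\qquad(y_1,y_j)\mapsto(w_i,w_j)
\]
are diffeomorphisms of $\R^n$, $\R^n$ and $\R^{2n}$. Their derivatives and those of their inverses are bounded and Lipschitz, uniformly in $N$, $t$ and the fixed states.
\end{lemma}

\begin{proof}
Change only $y_1$ and $y_j$, denote increments by $\Delta$, and put $\eps=|\Delta y_1|+|\Delta y_j|$. Lemma \ref{lem:sens} for the flow gives $|\Delta z_m|\le C(|\Delta y_m|+\eps/N)$. For the inverse flow it then gives $|\Delta y_m|\le C(|\Delta z_m|+\eps/N)$. Since $|\Delta z_i|\le C\eps/N$,
\[
\eps\le C\big(|\Delta z_1|+|\Delta z_j|+\eps/N\big)\le C\big(|\Delta w_i|+|\Delta w_j|+\eps/N\big).
\]
If only one of $y_1,y_j$ changes, then one of $\Delta z_1,\Delta z_j$ is $O(\eps/N)$, and $|\Delta w_i|$ may be omitted. For large $N$ we absorb $\eps/N$. Each map is then $C^1$ and uniformly bi-Lipschitz. Its image is open and closed, so it is onto. The Lipschitz bounds on the derivatives follow from \eqref{eq:sens} and the inverse function rule.
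\end{proof}

From now on $N\ge N_1$, except in Remark \ref{rem:smallN}. The mean-field versions of \eqref{eq:var} are
\begin{align}
\partial_s\beta_s(y)&=\int\big[D_1b\;\beta_s(y)+D_2b\;\beta_s(y')\big]\mu(y')\,dy',\label{eq:beta}\\
\partial_s\zeta_s(y)&=\int\big[D_1b\;\zeta_s(y)+D_2b\;\beta_s(y')\big]\mu(y')\,dy',\qquad\zeta_0=0,\label{eq:zeta}
\end{align}
where $D_1b$ and $D_2b$ are evaluated at $(\Phi_s(y),\Phi_s(y'))$. Equation \eqref{eq:beta} is a linear differential equation with bounded generator in the Banach space $C_b(\R^n;\R^n)$. It therefore has a solution on $[0,T]$ with any prescribed value at any one time. Given $\beta$, equation \eqref{eq:zeta} has coefficients that are bounded and Lipschitz in $y$, so $\zeta_s$ is bounded and Lipschitz.

\begin{lemma}\label{lem:lln}
Let $\beta,\zeta$ solve \eqref{eq:beta}--\eqref{eq:zeta}, and let $J_i(s)=\sum_{j\ge2}\partial_jz_i(s)\,\beta_0(y_j)$. Uniformly in $s\in[0,T]$, the differences
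\[
z_i(s)-\Phi_s(y_i)\quad(i\ge1),\qquad J_1(s)-\zeta_s(y_1),\qquad J_i(s)-\beta_s(y_i)\quad(i\ge2)
\]
are $O(N^{-1/2})$ in $L^2(\mathbb P)$.
\end{lemma}

\begin{proof}
Let $\hat z_i,\hat J_i$ be the proposed approximations. They have the same initial values as $z_i,J_i$. They solve the particle system in \eqref{eq:flow} and equation \eqref{eq:var} up to residuals, each of which is the difference between an average over $m$ and an integral against $\mu$. All terms of the average are bounded. Given $y_i$, those with $m\notin\{1,i\}$ are i.i.d.\ and have that integral as their mean. So the residuals are $O(N^{-1/2})$ in $L^2(\mathbb P)$. Since $\hat J_i$ is bounded and $b,Db$ are bounded and Lipschitz, \eqref{eq:gron} applies to $e_i=\|z_i-\hat z_i\|_{L^2(\mathbb P)}+\|J_i-\hat J_i\|_{L^2(\mathbb P)}$ with $s_i=CN^{-1/2}$.
\end{proof}

Let $\eta,\eta'$ be bounded functions vanishing outside $\Omega$. We write $p_t^N[\eta,\eta']$ for the density of the image of $\eta(y_1)\eta'(y_2)\prod_{i\ge3}\mu(y_i)\,d\by$ under $w_2$. We write $p_t[\eta,\eta']$ for the density of the image of $\eta\otimes\eta'$ under $\Phi_t(y_2)-\Phi_t(y_1)$. Thus $p_t=p_t[\mu,\mu]$, and $p^N_t:=p_t^N[\mu,\mu]$ is the density of $w_2$.

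\begin{lemma}\label{lem:pair}
These densities are continuous, supported in $\cB$, and bounded in absolute value by
\[
C\min\big(\|\eta\|_\infty\|\eta'\|_1,\ \|\eta\|_1\|\eta'\|_\infty\big).
\]
If $N_k\to\infty$ and $t_k\to t$, then $p^{N_k}_{t_k}[\eta,\eta']\to p_t[\eta,\eta']$ uniformly.
\end{lemma}

\begin{proof}
The bound follows by changing variables from $y_1$, or from $y_2$, to the relative state. By this bound and $L^1$ approximation, we may assume $\eta\in C_c^\infty(\Omega)$. The change of variables from $y_1$ then shows that the densities are uniformly Lipschitz. They converge weakly by Lemma \ref{lem:lln}, and hence uniformly by the Arzel\`a--Ascoli theorem.
\end{proof}

In particular $\E u(w_j)^2\le C\|u\|_2^2$, and for fixed $N$ the form $Q_{N,t}$ is continuous on $L^2(\R^n)$.

\begin{lemma}\label{lem:div}
Let $\chi\in H^1(\R^n)$ have compact support. Let $i\ne j$, and let $\Xi_i,\Xi_j$ be bounded Lipschitz functions of $(y_i,y_j)$ with values in $\R^n$. Then
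\[
\iint\dv_i\big(\chi(y_i)\Xi_i\big)\dv_j\big(\chi(y_j)\Xi_j\big)\,dy_i\,dy_j
=\iint\chi(y_i)\chi(y_j)\tr\big(\partial_j\Xi_i\,\partial_i\Xi_j\big)\,dy_i\,dy_j .
\]
\end{lemma}

\begin{proof}
Take $\theta\in C_c^\infty$ equal to one near the support of $\chi$. The functions $P=\chi(y_i)\theta(y_j)\Xi_i^\alpha$ and $P'=\theta(y_i)\chi(y_j)\Xi_j^{\alpha'}$ lie in $H^1(\R^{2n})$. Plancherel's theorem gives
\[
\int\partial_{y_i^\alpha}P\;\partial_{y_j^{\alpha'}}P'=\int\partial_{y_j^{\alpha'}}P\;\partial_{y_i^\alpha}P'.
\]
Sum over $\alpha$ and $\alpha'$.
\end{proof}

\section{Proof of Proposition \ref{prop:high}}\label{app:high}

For $\eta\in C_c^\infty(\Omega)$ the ratio $\eta/\mu$ is bounded, by lower semicontinuity. Hence
\[
(N_k-1)\Big|\int u_k\,p^{N_k}_{t_k}[\eta,\mu]\Big|=\Big|\E\Big[\frac\eta\mu(y_1)S_{u_k}\Big]\Big|\le C\sqrt{(N_k-1)Q_k}.
\]
By Lemma \ref{lem:pair}, $0=\int u\,p_t[\eta,\mu]=\int\eta(y)\bar A_tu(\Phi_t(y))\,dy$. Since $\bar A_tu$ is continuous, it vanishes on $\Omega_t$.

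For the second assertion, fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le\mu$, and put $q=p_t^N[\chi,\chi]$. We claim that for all $N\ge N_1$, $t\in[0,T]$ and $u,h\in L^2(\R^n)$,
\begin{equation}\label{eq:garding}
Q_{N,t}(u)\ge\int(2uh-h^2)\,q-C\big(\|u\|_2+\|h\|_2\big)\|h\|_{H^{-1}}-\frac CN\|h\|_2^2 ,
\end{equation}
with $C$ depending on $\chi$. By density we may take $u,h\in C_c^\infty(\R^n)$.

\medskip\noindent\emph{Step 1: a test variable.} Let $\xi=-\nabla(1-\Delta)^{-1}h$, so that $\dv\xi=h-(1-\Delta)^{-1}h$. By Fourier transform,
\[
\|\xi\|_{H^1}\le\|h\|_2,\qquad\|\xi\|_2+\|\dv\xi-h\|_2\le2\|h\|_{H^{-1}} .
\]
For $j\ge2$ define
\[
\Xi_j=(\partial_jw_j)^{-1}\xi(w_j),\qquad G_j=\frac{\dv_j\big(\chi(y_j)\Xi_j\big)}{\mu(y_j)},\qquad G=\sum_{j\ge2}G_j .
\]
Write $\E_\chi[\,\cdot\,]=\E[\frac\chi\mu(y_1)\,\cdot\,]$. Since $0\le\chi\le\mu$,
\begin{equation}\label{eq:dual}
\E S_u^2\ge\E_\chi S_u^2\ge2\E_\chi[S_uG]-\E_\chi G^2 .
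\end{equation}
In $\dv_j\Xi_j$, the term where the derivative falls on $\xi$ is $\tr\big((\partial_jw_j)^{-1}D\xi(w_j)\,\partial_jw_j\big)=(\dv\xi)(w_j)$. The other term is at most $C|\xi(w_j)|$, by Lemma \ref{lem:change}. Since $\mu$ is bounded below on the support of $\chi$,
\begin{equation}\label{eq:Gj}
G_j=\frac\chi\mu(y_j)\,h(w_j)+e_j,\qquad\E e_j^2\le C\|h\|^2_{H^{-1}} .
\end{equation}

\medskip\noindent\emph{Step 2: the size of $G$.} By \eqref{eq:Gj} and $\chi^2/\mu\le\chi$,
\[
\E_\chi G_j^2\le\int h^2q+C\|h\|_2\|h\|_{H^{-1}} .
\]
For distinct $i,j\ge2$, \eqref{eq:sensw} gives $|\partial_i\Xi_j|\le CN^{-1}(|\xi|+|D\xi|)(w_j)$. Lemma \ref{lem:div} then gives
\[
|\E_\chi[G_iG_j]|\le C\,\E\big[|\partial_j\Xi_i|\,|\partial_i\Xi_j|\big]\le CN^{-2}\|h\|_2^2 .
\]
Summing,
\begin{equation}\label{eq:G2}
\frac{\E_\chi G^2}{N-1}\le\int h^2q+C\|h\|_2\|h\|_{H^{-1}}+\frac CN\|h\|_2^2 .
\end{equation}

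\medskip\noindent\emph{Step 3: the correlation with $S_u$.} By exchangeability,
\[
\frac{\E_\chi[S_uG]}{N-1}=\E_\chi[u(w_2)G_2]+(N-2)\,\E_\chi[u(w_3)G_2].
\]
By \eqref{eq:Gj}, the first term is $\int uh\,q+O(\|u\|_2\|h\|_{H^{-1}})$. For the second, fix $y_3,\dots,y_N\in\Omega$. Integrate by parts in $y_2$, and then use the change of variables $\Theta:(y_1,y_2)\mapsto(w_3,w_2)$:
\[
\iint\chi(y_1)\,u(w_3)\dv_2\big(\chi(y_2)\Xi_2\big)\,dy_1\,dy_2=-\iint\nabla u(w)\cdot M(w,w')\,\xi(w')\,dw\,dw',
\]
where
\[
M=\Big[\frac{\chi(y_1)\chi(y_2)}{|\det D\Theta|}\;\partial_2w_3\,(\partial_2w_2)^{-1}\Big]\circ\Theta^{-1}.
\]
By \eqref{eq:sensw}, the factor $\partial_2w_3$ and its Lipschitz constant in $(y_1,y_2)$ are $O(1/N)$. By Lemma \ref{lem:change}, the other factors are bounded and Lipschitz, and $\Theta^{-1}$ is Lipschitz. So $M$ has Lipschitz constant at most $C/N$. Its support lies in $\cB\times\cB$.

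Now integrate by parts in $w$, which does not differentiate $\xi(w')$. The integral is at most $CN^{-1}\|u\|_2\|\xi\|_2$ in absolute value. Averaging over $y_3,\dots,y_N$, we conclude that
\[
\frac{\E_\chi[S_uG]}{N-1}=\int uh\,q+O\big(\|u\|_2\|h\|_{H^{-1}}\big).
\]
Together with \eqref{eq:dual} and \eqref{eq:G2}, this proves \eqref{eq:garding}.

\medskip\noindent\emph{Step 4: the limit.} Return to the sequence in the proposition, and apply \eqref{eq:garding} to $u_k$ and $h_k=u_k-u$. The $h_k$ are weakly null and supported in $\cB$, so $\|h_k\|_{H^{-1}}\to0$. Also $2u_kh_k-h_k^2=h_k^2+2uh_k$. Lemma \ref{lem:pair} therefore gives
\[
Q_k\ge\int h_k^2\,p_t[\chi,\chi]-o(1).
\]
By the same lemma, $\|p_t-p_t[\chi,\chi]\|_\infty\le C\|\mu-\chi\|_1$, with $C$ independent of $\chi$. Since $\mu$ is lower semicontinuous, we can choose $\chi$ with $\|\mu-\chi\|_1$ arbitrarily small. As $\|h_k\|_2$ is bounded, the proposition follows.\qed

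\section{Proof of Proposition \ref{prop:low}}\label{app:low}

Fix $\psi\in C_c^\infty(\Omega_t)$ and let $\eta=(\psi\circ\Phi_t)\,|\det D\Phi_t|$. This function is Lipschitz with compact support in $\Omega$. For the system with $N=N_k$ agents at time $t_k$, and for $h\in L^2(\R^n)$, define
\[
\Lambda_k^h(y_2)=\int\eta(y_1)\,S_h(\by)\prod_{i\ge3}\mu(y_i)\;dy_1\,dy_3\cdots dy_N .
\]
The changes of variables $y_1\mapsto w_j$ show that this is defined for every $y_2\in\R^n$, and that $\|\Lambda_k^h\|_\infty\le CN\|h\|_2$.

\medskip\noindent\emph{Step 1: uniform regularity.} For $h\in C_c^\infty$,
\[
\nabla\Lambda_k^h(y_2)=\sum_{j\ge2}\int\eta(y_1)\,(\partial_2w_j)^{\top}\nabla h(w_j)\prod_{i\ge3}\mu(y_i)\;dy_1\,dy_3\cdots dy_N .
\]
In the $j$th term, change variables from $y_1$ to $w_j$. By \eqref{eq:sensw} and Lemma \ref{lem:change}, the coefficient of $\nabla h$ has Lipschitz constant at most $C\kappa_{2j}$, and its support has measure at most $C$. Integrating by parts and using $\sum_j\kappa_{2j}\le2$, we get
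\begin{equation}\label{eq:gradL}
\|\nabla\Lambda_k^h\|_\infty\le C\|h\|_2 .
\end{equation}
By density, $\Lambda_k^h$ is $C^1$ and satisfies \eqref{eq:gradL} for all $h\in L^2$. For $h\in C_c^\infty$, the formula for the gradient and \eqref{eq:sensw} also show that $\nabla\Lambda_k^h$ has Lipschitz constant at most $C\|h\|_{C^2}$. The sequence $(u_k)$ is precompact in $L^2$. Hence the functions $\nabla\Lambda_k^{u_k}$ are uniformly bounded and equicontinuous.

\medskip\noindent\emph{Step 2: the gradients tend to zero.} Let $\Sigma=\int\eta(y_1)S_{u_k}\,dy_1$, a function of $y_2,\dots,y_N$. By the Cauchy--Schwarz inequality, $\E\Sigma^2\le C(N-1)Q_k$. For $j\ge2$, the variable $\Lambda_k^{u_k}(y_j)-\E\Sigma$ is the orthogonal projection of $\Sigma$ onto the centered functions of $y_j$. These $N-1$ subspaces are mutually orthogonal. By Bessel's inequality,
\[
\operatorname{Var}\Lambda_k^{u_k}(y_2)\le CQ_k\to0 .
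\]
By Step 1, the functions $\Lambda_k^{u_k}-\int\Lambda_k^{u_k}\mu$ are precompact in $C^1$ of a closed ball containing $\Omega$. Every limit point vanishes on the open set $\Omega$, and so does its gradient. Thus
\begin{equation}\label{eq:gradzero}
\nabla\Lambda_k^{u_k}\to0\quad\text{uniformly on }\Omega .
\end{equation}

\medskip\noindent\emph{Step 3: solving backward.} Let $\sigma\in C_b(\R^n;\R^n)$ be arbitrary. Solve \eqref{eq:beta} with the value $\beta_t=\sigma\circ\Phi_t$ prescribed at time $t$, and let $\zeta$ and $J_i$ be as in Lemma \ref{lem:lln}. Set
\[
\ell_k(h)=\int\beta_0\cdot\nabla\Lambda_k^h\;\mu .
\]
These functionals are uniformly bounded on $L^2$ by \eqref{eq:gradL}, and $\ell_k(u_k)\to0$ by \eqref{eq:gradzero}. For $h\in C_c^\infty$, exchangeability gives
\[
\ell_k(h)=\frac1{N-1}\E\Big[\frac\eta\mu(y_1)\sum_{j\ge2}\partial_jS_h\;\beta_0(y_j)\Big]
=\E\Big[\frac\eta\mu(y_1)\,\nabla h(w_2)\cdot(J_2-J_1)\Big],
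\]
where everything is evaluated at time $t_k$. Put $\tilde\zeta=\zeta_t\circ\Phi_t^{-1}$, which is Lipschitz. By Lemma \ref{lem:lln}, $\ell_k(h)$ converges to
\begin{align*}
\ell(h)&=\iint\psi(z)\mu_t(z')\,\nabla h(z'-z)\cdot\big(\sigma(z')-\tilde\zeta(z)\big)\,dz\,dz'\\
&=\int\mu_t\,\sigma\cdot(h*\nabla\psi)-\int\dv(\psi\tilde\zeta)\,\bar A_th .
\end{align*}
The last expression is continuous in $h\in L^2$. By the uniform bound on $\ell_k$ and the strong convergence of $u_k$, we get $\ell(u)=\lim\ell_k(u_k)=0$.

By Proposition \ref{prop:high}, $\bar A_tu=0$ on $\Omega_t$, so the second integral vanishes for $h=u$. Since $\sigma$ is arbitrary, the continuous function $u*\nabla\psi$ vanishes on $\Omega_t$. Since $\psi$ is arbitrary, $\nabla u=0$ in the sense of distributions on $z-\Omega_t$, for every $z\in\Omega_t$. These open sets cover the connected set $U_t$, so $u$ is constant there. If $u$ is odd, the constant is zero because $U_t$ is symmetric.\qed

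\section{Proofs of Theorems \ref{thm:main} and \ref{thm:sharp} and of Corollary \ref{cor:rkhs}}\label{app:thm}

The following lemma separates the two kernels.

\begin{lemma}\label{lem:two}
Let $U\subset\R^{2d}$ be open, and suppose that every $r\in[0,R]$ equals $|x|$ for some $(x,v)\in U$. Then there are a compact set $K\subset U$ and $c>0$ such that $\int_K|g_\varphi|^2\ge c\|\varphi\|_R^2$ for all measurable pairs $\varphi$. In particular, if $R<D_t$, then $\int|g_\varphi|^2p_t\ge c\|\varphi\|_R^2$ for some $c>0$.
\end{lemma}

\begin{proof}
Given $r_0\in[0,R]$, choose $(x_0,v_0)\in U$ with $|x_0|=r_0$. Choose closed balls $B,B'$ of radius $\eps$ about $x_0,v_0$ with $B\times B'\subset U$. The quadratic form $(a,\lambda)\mapsto\int_{B'}|a+\lambda v|^2dv$ is positive definite on $\R^d\times\R$. Hence
\[
\int_{B\times B'}|g_\varphi|^2\ge c\int_B\big(|x|^2\varphi^E(|x|)^2+\varphi^A(|x|)^2\big)dx .
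\]
The ball $B$ contains a fixed positive fraction of each sphere $\{|x|=r\}$ with $|r-r_0|<\eps/2$. Finitely many such intervals of radii cover $[0,R]$. The last assertion holds because $p_t$ is continuous and positive on $U_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that no $c$ and $N_0$ give \eqref{eq:main}. By \eqref{eq:reduce}, there are $N_k\to\infty$, times $s_k$ with $D_{s_k}\ge R+\delta$, and $\varphi_k\in\cL_R$ such that
\[
\|\varphi_k\|_R=1,\qquad Q_{N_k,s_k}(g_{\varphi_k})\to0 .
\]
Along a subsequence, $s_k\to t$ with $D_t>R$, and $\varphi_k\rightharpoonup\varphi$ in $\cL_R$. Proposition \ref{prop:high}, applied to each component, gives $\int|g_{\varphi_k-\varphi}|^2p_t\to0$. By Lemma \ref{lem:two}, $\varphi_k\to\varphi$ strongly. Hence $\|\varphi\|_R=1$ and $g_{\varphi_k}\to g_\varphi$ in $L^2(\cB)$. Since $g_\varphi$ is odd, Proposition \ref{prop:low} gives $g_\varphi=0$ on $U_t$. Then $\varphi=0$ by Lemma \ref{lem:two}, a contradiction.

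By Lemma \ref{lem:pair}, $\|\varphi\|^2_{\tilde\rho}\le C\|\varphi\|_R^2$ on $\cL_R$, with $C$ independent of the observation times. Averaging \eqref{eq:main} over the times with $D_{t_l}\ge R+\delta$ gives \eqref{eq:main2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The functions $m_0,m_1,m_2$ are continuous. For each $r\in[0,R]$, the set of $(\omega,v)$ with $\bar p(r\omega,v)>0$ is open and nonempty, so $|v|$ is not constant on it. Therefore $m_0,m_2>0$ and $|m_1|\le\iint|v|\,\bar p<\sqrt{m_0m_2}$. This proves the assertions about $\gamma$.

On $\cL_R$ define
\[
\mathcal N(\varphi)=\int_0^R\big(m_0r^2(\varphi^E)^2+m_2(\varphi^A)^2\big)r^{d-1}dr,\qquad
\mathcal P(\varphi)=\int|g_\varphi|^2\,\bar p .
\]
Then $\mathcal N$ is equivalent to $\|\cdot\|_R^2$, and
\begin{equation}\label{eq:PN}
\mathcal P(\varphi)=\mathcal N(\varphi)+2\int_0^Rm_1\,r\varphi^E\varphi^A\,r^{d-1}dr\ge(1-\gamma_*)\,\mathcal N(\varphi).
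\end{equation}
Let $\mathcal P_N(\varphi)=\frac1L\sum_l\int|g_\varphi|^2p^N_{t_l}$. By Lemma \ref{lem:pair}, there are $\eps_N\to0$ such that
\begin{equation}\label{eq:approx}
\big|\|\varphi\|_{\tilde\rho}^2-\mathcal N(\varphi)\big|+\big|\mathcal P_N(\varphi)-\mathcal P(\varphi)\big|\le\eps_N\,\mathcal N(\varphi)\qquad\text{on }\cL_R .
\end{equation}

(i) The lower bound follows from \eqref{eq:main2}. For the upper bound, choose $r_*\in[0,R]$ and a sign $\tau\in\{-1,1\}$ with $\tau\gamma(r_*)=\gamma_*$. Let $I_k\subset[0,R]$ be nondegenerate intervals shrinking to $r_*$. Define $\varphi_k$ by
\[
r\varphi_k^E=a_k\mathbf 1_{I_k}/\sqrt{m_0},\qquad\varphi_k^A=-\tau a_k\mathbf 1_{I_k}/\sqrt{m_2},
\]
with $a_k$ chosen so that $\mathcal N(\varphi_k)=1$. Then $\varphi_k\rightharpoonup0$ and $\mathcal P(\varphi_k)\to1-\gamma_*$.

Fix a large $N$. By Lemma \ref{lem:change}, the pair $(w_3,w_2)$ has a bounded density on $\cB\times\cB$. So the cross term in \eqref{eq:expand} is given by a Hilbert--Schmidt operator, and it tends to zero along $g_{\varphi_k}$. Letting $k\to\infty$ and using \eqref{eq:reduce} and \eqref{eq:approx}, we obtain
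\[
\frac{N^2}{N-1}\,c_N\le\frac{1-\gamma_*+\eps_N}{1-\eps_N}.
\]
This proves (i).

For (ii) and (iii), consider any sequences $N_k\to\infty$ and $\varphi_k\rightharpoonup0$ with $\mathcal N(\varphi_k)=1$ and $N_k\|\ff_{\varphi_k}\|^2_{L^2(\rY)}$ bounded. Proposition \ref{prop:high} at each observation time, together with \eqref{eq:PN} and \eqref{eq:approx}, gives
\begin{equation}\label{eq:weaknull}
\liminf_{k\to\infty}\frac{N_k\|\ff_{\varphi_k}\|^2_{L^2(\rY)}}{\|\varphi_k\|^2_{\tilde\rho}}\ge\liminf_{k\to\infty}\mathcal P(\varphi_k)\ge1-\gamma_* .
\end{equation}

(ii) Fix an orthonormal basis of $\cL_R$. If (ii) fails, then for each $k$ its inequality is violated for some $N_k\ge k$ by some $\varphi_k$ that is orthogonal to the first $k$ basis vectors and has $\mathcal N(\varphi_k)=1$. Then $\varphi_k\rightharpoonup0$, which contradicts \eqref{eq:weaknull}.

(iii) Choose $N_k\to\infty$ and $\varphi_k$ with $\mathcal N(\varphi_k)=1$ such that the quotient in \eqref{eq:weaknull} tends to $\liminf Nc_N$. This limit is finite by (i). By Proposition \ref{prop:high}, every weak limit point $\varphi$ satisfies $\bar A_{t_l}g_\varphi=0$ on $\Omega_{t_l}$ for all $l$, and hence is zero. So \eqref{eq:weaknull} applies and gives $\liminf Nc_N\ge1-\gamma_*$.
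\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rkhs}]
Bounded sets in the RKHS of a Mercer kernel are bounded and equicontinuous in $C([0,R])$. Let $\varphi$ be any uniform limit point of $(\varphi_k)$. By Proposition \ref{prop:low}, $g_\varphi=0$ on $U_t$. By Lemma \ref{lem:two}, $\|\varphi\|_{R'}=0$ for all $R'<D_t$. By continuity, $\varphi=0$ on $[0,\min(R,D_t)]$.
\end{proof}

\section{Proof of Theorem \ref{thm:fisher}}\label{app:fisher}

The hypothesis gives $\mu\in H^1\cap W^{1,1}$, $\nabla\mu=0$ a.e.\ outside $\Omega$, and $\int_\Omega|\nabla\log\mu|^2\mu<\infty$.

\medskip\noindent\emph{Step 1: a Cram\'er--Rao inequality.} Let $\xi\in C_c^\infty(\R^n;\R^n)$, and let $K_{ij}=\partial y_i/\partial z_j$ be the blocks of the derivative of the inverse flow. For $1\le i\le N$ put
\[
\Xi_i=\sum_{j\ge2}K_{ij}\,\xi(w_j),\qquad G=\sum_{i=1}^N\frac{\dv_i\big(\mu(y_i)\Xi_i\big)}{\mu(y_i)} .
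\]
The derivative of $\bz$ in the direction $\Xi$ is $(0,\xi(w_2),\dots,\xi(w_N))$. For $u\in C_c^\infty$, integration by parts therefore gives
\begin{equation}\label{eq:CR}
\E[S_uG]=-(N-1)\int p_t^N\,\xi\cdot\nabla u .
\end{equation}
Lemma \ref{lem:div} with $\chi=\mu$ handles the off-diagonal terms of $G^2$, and yields
\begin{equation}\label{eq:CRG}
\E G^2\le C\,\E\|D_{\by}\Xi\|_{\mathrm{HS}}^2+2\sum_i\E\big[|\Xi_i|^2\,|\nabla\log\mu(y_i)|^2\big].
\end{equation}

Let $a_1=0$ and $a_j=|\xi(w_j)|$ for $j\ge2$. The matrix $(\kappa_{ij})$ has norm $2$, so $D_{\by}\bz$ and $K$ have bounded operator norms. It thus suffices to estimate $D_{\bz}\Xi$. The terms where the derivative falls on $\xi$ have squared Hilbert--Schmidt norm at most $C\sum_{j\ge2}|D\xi(w_j)|^2$. By Lemma \ref{lem:sens}, the $(i,k)$ block of the remaining terms is at most
\[
C\sum_j\big(\kappa_{ij}\kappa_{ik}+\kappa_{jk}/N\big)a_j=C\big[\kappa_{ik}(a_i+\bar a)+(a_k+\bar a)/N\big].
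\]
The squares of these bounds sum to at most $C\sum_ja_j^2$. So the first term in \eqref{eq:CRG} is at most $CN\|\xi\|^2_{H^1}$.

For the second term, $|\Xi_i|^2\le C\sum_j\kappa_{ij}a_j^2$. Given $i$ and $j\ge2$, choose $m\in\{1,j\}$ different from $i$, and integrate first in $y_m$ using Lemma \ref{lem:change}. This gives $\E[a_j^2|\nabla\log\mu(y_i)|^2]\le C\|\xi\|_2^2$. Altogether $\E G^2\le CN\|\xi\|^2_{H^1}$, and \eqref{eq:CR} yields
\begin{equation}\label{eq:CR2}
\Big|\int p_t^N\,\xi\cdot\nabla u\Big|\le C\sqrt{Q_{N,t}(u)}\;\|\xi\|_{H^1} .
\end{equation}

\medskip\noindent\emph{Step 2: $p_t^N$ is uniformly Lipschitz.} Let $h\in C_c^\infty$ and let $e$ be a unit vector. Then $(e\cdot\nabla h)(w_2)$ is the derivative of $h(w_2)$ in $y_1$ along $(\partial_1w_2)^{-1}e$. Integrate by parts in $y_1$, and then integrate first in $y_2$. By Lemma \ref{lem:change},
\[
\Big|\int p_t^N\,e\cdot\nabla h\Big|\le C\int\big(\mu+|\nabla\mu|\big)(y_1)\,|h(w_2)|\prod_{i\ge2}\mu(y_i)\,d\by\le C\|h\|_1 .
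\]
So $\|\nabla p_t^N\|_\infty\le C$. By density, \eqref{eq:CR2} extends to
\begin{equation}\label{eq:CR3}
\Big|\int u\,\dv(p_t^N\xi)\Big|\le C\sqrt{Q_{N,t}(u)}\;\|\xi\|_{H^1}\qquad(u\in L^2,\ \xi\in H^1).
\end{equation}

\medskip\noindent\emph{Step 3: conclusion.} If the theorem fails, there are $N_k\to\infty$, times $s_k\to t$ with $D_t>R$, and pairs $\varphi_k$ with $\|\varphi_k\|_R=1$, such that $u_k=g_{\varphi_k}$ satisfies $Q_{N_k,s_k}(u_k)\to0$.

Let $O$ be a ball with closure in $U_t$. By Lemma \ref{lem:pair}, $p^{N_k}_{s_k}$ is bounded below on $O$, uniformly for large $k$. By Step 2, division by $p^{N_k}_{s_k}$ is then uniformly bounded on $H_0^1(O)$. So \eqref{eq:CR3} and \eqref{eq:necas} give
\[
\|u_k-(u_k)_O\|_{L^2(O)}\to0 .
\]
If $O$ is centered at $0\in U_t$, then $(u_k)_O=0$ because $u_k$ is odd. Convergence to zero passes from any ball to an overlapping one. Since $U_t$ is connected, $u_k\to0$ in $L^2_{\mathrm{loc}}(U_t)$. Lemma \ref{lem:two} now gives $\|\varphi_k\|_R\to0$, a contradiction.\qed

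\begin{remark}\label{rem:smallN}
Fix any $N\ge2$ and $t$, and assume only Assumptions \ref{as:force} and \ref{as:init}. Let $U=w_2(\Omega^N)$, which is open, connected and contains $0$, and let $D_t^N=\sup\{|x|:(x,v)\in U\}$. The vector $(z_1,w_2,\dots,w_N)$ has a density that is locally bounded below on its open range. Integrating over a product of small balls, first in $w_2$, gives $Q_{N,t}(u)\ge c\|u-u_O\|^2_{L^2(O)}$ for a small ball $O$ about any point of $U$. Step 3 then shows that \eqref{eq:main} holds whenever $R<D_t^N$, with a constant depending on $N$ and $t$. This local comparison with a product measure covers each $N<N_0$, but it does not give the order $1/N$.
\end{remark}

\end{document}
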